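# On the Strict Suboptimality of Additive Superposition in the Peak-Constrained IM/DD Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard inner bounds for the intensity-modulation direct-detection (IM/DD) Gaussian broadcast channel transmit a sum of separately encoded signals. We ask whether any such sum is optimal. For every finite peak, with or without an average-intensity constraint, and for any number of receivers with distinct noise variances, the answer is no. If additive codes achieve a rate tuple with at least two positive entries, then all its rates can be multiplied by a factor larger than one without leaving the capacity region. The codebooks, block lengths and decoders are arbitrary.

For two users and a peak constraint only, we also measure the loss. When the weak user operates within $\delta$ of its capacity and the noise levels satisfy $\sigma_1/\sigma_2\ll\delta\ll1$, we find the strong user's largest rate up to $o(1)$, with and without additivity. The difference tends to $\log(e/2)$, about 0.44 bit, if on-off keying is optimal for the weak user. Otherwise it is unbounded.

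## I. Introduction

An optical wireless downlink using IM/DD is commonly described by a Gaussian broadcast channel (BC) with input confined to $[0,A]$. Its capacity region has a single-letter description, but the optimization in that description is difficult, so the literature relies on explicit inner bounds. Chaaban, Rezki and Alouini [2] add two independent truncated Gaussian layers. Zhang and Chaaban [1] add two independent evenly-spaced discrete uniform (ESDU) layers and obtain a numerically larger region. Yang, Li and Wang [3] split uniform and exponential-type inputs into independent summands, for any number of users, and their bounds approach an outer bound at high signal-to-noise ratio.

These schemes differ in the distributions of their layers, and [1] suggests trying non-uniform ones next. All of them add the layers. This raises a question that we have not found in the literature: *can any choice of layers make the sum optimal?*

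There are reasons to expect so. Addition is optimal for the power-constrained Gaussian BC [4] and for discrete additive degraded BCs [5]. Xie, Courtade and Wesel [6] show for further channels that it is optimal to combine codewords by the operation with which the channel applies its noise. The closest negative evidence we know is due to Mheich, Alberge and Duhamel [7]. They found numerically that superposition modulation falls short of general superposition coding for constellations of 4, 8 and 16 points. That comparison concerns single-letter schemes on small alphabets.

In this paper, we show that under a peak constraint and distinct noise variances, additive codes cannot reach the outer boundary of the capacity region when two or more users have positive rates. The key step is an inequality for the output density at the four sums of the extreme values of two layers. It shows that a slight dependence between the layers gives a first-order gain at a second-order cost. We combine it with a multiplicative perturbation, in the spirit of [8], and with Gallager's choice of auxiliary variables [9]. For two users and a peak constraint only, we then find the exact loss in a near-far limit and give closed-form bounds that exhibit a loss at finite parameters.

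Sec. II defines the channel and additive codes. Sec. III contains the main results, Sec. IV evaluates them, and Sec. V concludes.

*Notations:* Logarithms are natural and rates are in nats. We write $I$, $H$, $h$ and $D$ for mutual information, entropy, differential entropy and relative entropy. Convergence and continuity of distributions refer to the weak topology, in which the distributions on $[0,A]$ form a compact set.

## II. Channel Model and Objective

Consider $L\ge2$ receivers with outputs
$$Y_k=X+Z_k,\qquad Z_k\sim\mathcal N(0,\sigma_k^2),\qquad 0<\sigma_1<\dots<\sigma_L. \tag{1}$$
Receiver $k$ wants a message $M_k$, and the messages are independent and uniform. Every codeword must lie in $[0,A]^n$ and satisfy $\frac1n\sum_tx_t\le\mathcal E$, where $0<\mathcal E\le A<\infty$. The choice $\mathcal E=A$ leaves only the peak constraint, as in [1]. We abbreviate
$$\mathsf I_k(X)=I(X;X+Z_k),\qquad \tau=\sqrt{2\pi e}\,\sigma_1,$$
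so that $h(Z_1)=\log\tau$.

A *scheme* is a tuple $(U_1,\dots,U_L,X)$, independent of the noise, in which $X\in[0,A]$ is a function of $U_1$ and $U_{k+1}$ is a function of $U_k$. With $U_{L+1}$ constant, its rates are
$$r_k=I(U_k;Y_k|U_{k+1}). \tag{2}$$
The channel is degraded. Its capacity region $\mathcal C$ is therefore the closure of the set of $\mathbf R\in\mathbb R_+^L$ with $R_k\le r_k$ for all $k$, for some scheme with $\mathbb E[X]\le\mathcal E$ [10, Ch. 5], [3, Lemma 2]. For $L=2$, the rates are $I(X;Y_1|U)$ and $I(U;Y_2)$ with $U=U_2$.

A code is *additive* if
$$x^n(m_1,\dots,m_L)=x_1^n(m_1)+\dots+x_L^n(m_L) \tag{3}$$
for some maps $x_k^n$ into $\mathbb R^n$. The input constraints apply to every message tuple, and the decoders are unrestricted. Let $\mathcal C_{\rm add}\subseteq\mathcal C$ be the closure of the set of rates that additive codes achieve with vanishing average error probability. This class covers the schemes above, time division, time sharing, and layers with arbitrary memory. Our objective is to compare $\mathcal C_{\rm add}$ with $\mathcal C$.

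## III. Additive Codes and Their Rate Loss

### A. Useful Point-to-Point Results

Let $Z\sim\mathcal N(0,\sigma^2)$ be independent of the input. For $X\in[0,A]$, let $q_X$ be the density of $X+Z$, and define
$$i_X(x)=D\big(\mathcal N(x,\sigma^2)\,\|\,q_X\big).$$
The first lemma collects standard facts.

**Lemma 1 (Basic bounds).**

(a) *If $X$ lies in an interval of length $d$, then*
$$\frac{{\rm Var}[X]}{2\sigma^2}e^{-\frac{d^2}{4\sigma^2}}\le I(X;X+Z)\le\min\Big\{\frac{{\rm Var}[X]}{2\sigma^2},\ \log\Big(1+\frac d{\sqrt{2\pi e}\,\sigma}\Big)\Big\}. \tag{4}$$

(b) *For bounded nonconstant $X$, the quantity $\sigma^2I(X;X+Z)$ is strictly increasing in $\sigma$.*

(c) *For $X,X'\in[0,A]$, we have $0\le i_X\le A^2/(2\sigma^2)$ on $[0,A]$, and*
$$I(X';X'+Z)=\mathbb E[i_X(X')]-D(q_{X'}\|q_X). \tag{5}$$
*Both $I(X;X+Z)$ and $i_X$, the latter in the uniform norm on $[0,A]$, are continuous in the distribution of $X$.*

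*Proof:* See Appendix A. ∎

The next lemma is the source of the loss. Let $B,V\ge0$ be independent with $B+V\le A$. Let $(\tilde B,\tilde V)$ be an independent copy of $(B,V)$, put $i=i_{B+V}$, and define
$$\Gamma(B,V)=\tfrac14\,\mathbb E\Big[\big(i(B+V)-i(B+\tilde V)-i(\tilde B+V)+i(\tilde B+\tilde V)\big)^2\Big]. \tag{6}$$

**Lemma 2 (Gain from dependence).** *The quantity $\Gamma$ is continuous in the distributions of $B$ and $V$, and it is positive if neither is constant. For $0<\epsilon\le\sigma^2/A^2$, there is a pair $(B',V)$ with the same marginals as $(B,V)$ such that $B'+V\in[0,A]$ and*
$$I(B';V)\le\epsilon^2\Gamma,\qquad h(B'+V+Z)\ge h(B+V+Z)+(\epsilon-\epsilon^2)\Gamma. \tag{7}$$

*Proof:* See Appendix B. ∎

To exclude time division, we use a form of Verdú's rare-symbol limit [14].

**Lemma 3 (Rare replacement).** *Let $U=(X_0,X_1)$ consist of two i.i.d. bounded variables. Independently of $U$, set $X=X_1$ with probability $\epsilon$ and $X=X_0$ otherwise. Then $X$ is distributed as $X_0$, and $I(X;X+Z|U)/\epsilon\to{\rm Var}[X_0]/\sigma^2$ as $\epsilon\to0$.*

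*Proof:* See Appendix C. ∎

Finally, take $\sigma=1$, and let $C(A)$ be the capacity under the peak constraint alone. By Smith's results [15], the optimal input $X^*$ is unique in distribution, and hence symmetric about $A/2$. Moreover, the function
$$s(x)=C(A)-i_{X^*}(x)$$
is real-analytic and is nonnegative on $[0,A]$. It has finitely many zeros there, and they include the support of $X^*$. Define
$$p=\mathbb P[X^*=0]=\mathbb P[X^*=A],\qquad \kappa=\frac1A\,\mathbb E\big[{\rm Var}[X^*|X^*+Z]\big]>0.$$

**Lemma 4 (Cost of reducing the peak).** *We have $p>0$ and $s'(0)=-s'(A)=\kappa/p$. The function $\psi(b)=C(A)-C(A-b)$ satisfies $\psi(b)/b\to\kappa$ as $b\downarrow0$. There is a $\kappa_0\in(0,\kappa]$ such that $\psi(b)\ge\kappa_0b$ on $[0,A]$.*

*Proof:* See Appendix D. ∎

### B. Strict Suboptimality in the BC

Call a scheme *layered* if $X=B+V$ with $B,V\ge0$ and $U_k=(B,T_k)$, where $B$ is independent of $T_1$, $V$ is a function of $T_1$, and $T_{k+1}$ is a function of $T_k$. Its rates satisfy
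$$\begin{aligned}
r_k&=I(T_k;V+Z_k|T_{k+1})\le\mathsf I_k(V),\qquad k<L,\\
r_L&=h(B+V+Z_L)-h(V+Z_L|T_L)\le\mathsf I_L(B+V).
\end{aligned} \tag{8}$$

**Lemma 5 (From codes to schemes).** *Let $\mathbf R\in\mathcal C_{\rm add}$. Along a sequence $n\to\infty$, there are numbers $b_t\in[0,A]$ and layered schemes with $V_t\in[0,b_t]$, $B_t\in[0,A-b_t]$ and rates $r_{k,t}$, for $t=1,\dots,n$, such that*
$$R_k\le\frac1n\sum_tr_{k,t}+o(1)\ \text{ for all }k,\qquad\frac1n\sum_t\mathbb E[B_t+V_t]\le\mathcal E, \tag{9}$$
$$R_L\le\frac1n\sum_t\mathsf I_L(B_t)+o(1). \tag{10}$$

*Proof:* See Appendix E. ∎

Every scheme is layered with $B=0$, so (9) alone is no restriction. The role of (10) is to keep $B_t$ away from a constant.

**Theorem 1 (Additive codes miss the boundary).** *For the BC of Sec. II, let $\mathbf R\in\mathcal C_{\rm add}$ have at least two positive entries. Then $(1+\eta)\mathbf R\in\mathcal C$ for some $\eta>0$.*

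*Proof:* Fix the messages of the zero-rate users at values that do not increase the total error probability of the others. Their layers become constants, and these users can be deleted. We may thus assume that all $R_k>0$ and $L\ge2$. Suppose that the conclusion fails.

*Step 1: A supporting hyperplane.* Let $\mathcal S$ be the closure of the set of $(\mathbf R',\mathcal E')\in\mathbb R_+^L\times\mathbb R$ for which some scheme has $r_k\ge R_k'$ for all $k$ and $\mathbb E[X]\le\mathcal E'$. Adjoining a time-sharing variable to $U_1,\dots,U_L$ shows that $\mathcal S$ is convex. Its section at $\mathcal E$ is $\mathcal C$, because a small excess in the mean can be removed by time sharing with $X=0$.

Hence $(\mathbf R,\mathcal E)$ is a boundary point of $\mathcal S$. It maximizes $\sum_k\lambda_kR'_k-\nu\mathcal E'$ over $\mathcal S$ for some $(\boldsymbol\lambda,\nu)\ne0$. We record three properties of these weights.

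- Each $R_k$ can be decreased and $\mathcal E$ can be increased, so $\lambda_k\ge0$ and $\nu\ge0$.
- The origin lies in $\mathcal S$ and $\mathcal E>0$, so $\boldsymbol\lambda\ne0$.
- Receiver $k$ can decode whatever receiver $L$ can. The rate $R_L$ can thus be reassigned to user $k$, so $\lambda_k\le\lambda_L$.

Normalize $\lambda_L=1$. Every scheme then satisfies
$$J\triangleq\sum_k\lambda_kr_k-\nu\mathbb E[X]\ \le\ J^*\triangleq\sum_k\lambda_kR_k-\nu\mathcal E. \tag{11}$$

*Step 2: Improving a layered scheme.* Apply Lemma 2 with $\sigma=\sigma_L$ and $\epsilon=\min\{\sigma_L^2/A^2,1/(2L)\}$. Keep $(V,T_1,\dots,T_L)$, and generate $B'$ from $V$ so that $B'-V-T_1$ is a Markov chain. The new scheme $X'=B'+V$, $U_k'=(B',T_k)$ has the same mean. For $k<L$, the chain rule and data processing give
$$r_k'=I(T_k;V+Z_k|T_{k+1},B')\ge r_k-I(B';V+Z_k|T_{k+1})\ge r_k-\epsilon^2\Gamma.$$
Since conditioning reduces entropy,
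$$r_L'=h(B'+V+Z_L)-h(V+Z_L|T_L,B')\ge r_L+(\epsilon-\epsilon^2)\Gamma.$$
Thus $J$ increases by at least $(\epsilon-L\epsilon^2)\Gamma$. By (11), every layered scheme obeys
$$J\le J^*-\tfrac\epsilon2\,\Gamma(B,V). \tag{12}$$

*Step 3: Serving user $L$ alone attains $J^*$.* Take the schemes of Lemma 5, with values $J_t$. By (9), the average of the nonnegative numbers $J^*-J_t$ tends to zero. By (10) and the boundedness of $\mathsf I_L$, the fraction of indices with $\mathsf I_L(B_t)\ge R_L/2$ stays bounded away from zero. We can therefore choose such an index for each large $n$ so that $J_t\to J^*$.

Along a subsequence, the chosen $(B_t,V_t)$ converge in distribution to an independent pair $(B,V)$. Here $B$ is nonconstant, and $\Gamma(B,V)=0$ by (12). Lemma 2 forces $V$ to be constant. Passing to the limit in (8), we find that the nonconstant input $X^\circ=B+V$ satisfies
$$J^*\le\mathsf I_L(X^\circ)-\nu\mathbb E[X^\circ]. \tag{13}$$

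*Step 4: The other weights are small.* Fix $k<L$. Take $(U,X)$ from Lemma 3, with $X_0$ distributed as $X^\circ$. Set $U_L=\dots=U_{k+1}=U$ and $U_k=\dots=U_1=(U,X)$. This scheme has
$$r_k=I(X;Y_k|U),\qquad r_L=\mathsf I_L(X^\circ)-I(X;Y_L|U).$$
By (11) and (13), $\lambda_kI(X;Y_k|U)\le I(X;Y_L|U)$. Lemma 3 now gives
$$\lambda_k\le\sigma_k^2/\sigma_L^2. \tag{14}$$

*Step 5: Such weights exclude $R_1>0$.* For any scheme, write $g_k(U)=\sigma_k^2I(X;Y_k|U)$. Then $\sigma_k^2r_k=g_k(U_{k+1})-g_k(U_k)$, so
$$\sum_k\sigma_k^2r_k=\sigma_L^2\mathsf I_L(X)-\sum_{k=2}^L\big[g_k(U_k)-g_{k-1}(U_k)\big].$$
Each bracket is nonnegative by Lemma 1(b).

The function $\sigma_2^2\mathsf I_2-\sigma_1^2\mathsf I_1$ is continuous and nonnegative. It is positive on the compact set of distributions with $\mathsf I_1\ge R_1/2$. Hence, for some $c>0$, it is at least $c\sigma_L^2(\mathsf I_1-R_1/2)$ for every distribution on $[0,A]$. Apply this to the distribution of $X$ given $U_2$ and average. With (14), we obtain
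$$J\le\mathsf I_L(X)-\nu\mathbb E[X]-c(r_1-R_1/2)\le J^*-c(r_1-R_1/2).$$
The last step is (11) for the scheme that serves only user $L$.

Since $\mathbf R\in\mathcal C$, there are schemes with $J\ge J^*-o(1)$ and $r_1\ge R_1-o(1)$. They give $J^*\le J^*-cR_1/2$, a contradiction. ∎

**Remark 1.** If all noise variances are equal, time division is optimal, so some hypothesis on the variances is needed. The proof does not apply under a power constraint, where addition is optimal [4], because the coupling in Lemma 2 need not preserve $\mathbb E[X^2]$. The number $\eta$ depends on the channel and on $\mathbf R$, so the theorem is compatible with asymptotic optimality results such as those of [3].

**Remark 2.** A code for the degraded interference channel $Y_k=X_1+X_2+Z_k$, with $X_k\in[0,A_k]$ and $\sigma_1<\sigma_2$, is an additive code for $A=A_1+A_2$. Its BC outer bound, of the type introduced by Sato [16], is therefore loose wherever both rates are positive. In the discrete additive case, the corresponding bound is tight [5].

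### C. Size of the Loss for Two Users

From now on, $L=2$ and $\mathcal E=A$. We first consider a weak user who operates near its capacity. Scale the channel so that $\sigma_2=1$. Let $\mathsf R(\delta)$ and $\mathsf R_{\rm add}(\delta)$ be the largest $R_1$ such that $(R_1,C(A)-\delta)$ lies in $\mathcal C$ and $\mathcal C_{\rm add}$, respectively.

Let $0=x_1<\dots<x_N=A$ be the zeros of $s$ in $[0,A]$, and put
$$p_j=\mathbb P[X^*=x_j]\ge0,\qquad v_j=1+s''(x_j)\ge1\ \ (1<j<N),\qquad\gamma=p+\tfrac12.$$
On-off keying is optimal, that is, $p=\frac12$, if and only if $A\le A^*=3.33185\ldots$ This is [17, Thm. 2] in dimension one; see [18, Thm. 1] for a certified value of $A^*/2$.

**Theorem 2 (Exact near-far loss).** *Let $L=2$, $\mathcal E=A$ and $\sigma_2=1$, with $A$ fixed. As $\delta\to0$ and $\sigma_1/\delta\to0$,*
$$\mathsf R_{\rm add}(\delta)=\log\frac{\delta}{\kappa\tau}+o(1), \tag{15}$$
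$$\mathsf R(\delta)=2p\log\frac{ep\,\delta}{\gamma\kappa}+\sum_{1<j<N}\frac{p_j}2\log\frac{2\pi e\,\delta}{\gamma v_j}-\log\tau+o(1). \tag{16}$$
*In particular,*
$$\mathsf R(\delta)-\mathsf R_{\rm add}(\delta)=\begin{cases}\log(e/2)+o(1),&A\le A^*,\\[2pt] (\frac12-p)\log\frac1\delta+O(1)\to\infty,&A>A^*.\end{cases}$$
*If instead $A>A^*$ and $\sigma_1=\delta^\beta$ with $\gamma<\beta<1$, then $\mathsf R_{\rm add}(\delta)\to0$ while $\mathsf R(\delta)\to\infty$ as $\delta\to0$.*

*Proof:* See Appendix F. ∎

**Remark 3.** A cloud of width $b$ costs the weak user order $b$ at an endpoint of $[0,A]$, but only order $b^2$ at an interior mass point. An additive code must place the same cloud at every point. The scheme achieving (16) uses nearly exponential clouds with width of order $\delta$ at the endpoints, and nearly Gaussian clouds with width of order $\sqrt\delta$ inside. The loss is measured in $R_1$ at fixed $R_2$, where the boundary is almost flat. It is not a large Euclidean distance between the regions.

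The last theorem gives closed-form bounds, which are useful near the strong user's corner. Define
$$\omega=\max_{0<u<1}\frac{u^2}{-\log(1-u)}=0.40726\ldots,\qquad\Delta(\alpha)=\sum_{k\ge1}\frac{\alpha^{2k}}{(2k-1)2k(2k+1)}.$$

**Theorem 3 (Computable bounds).** *Let $L=2$ and $\mathcal E=A$. Every pair in $\mathcal C_{\rm add}$ satisfies*
$$R_2\le\frac{\omega(A+\tau)^2}{8\sigma_2^2}\Big[\log\Big(1+\frac A\tau\Big)-R_1\Big]. \tag{17}$$
*For $0<\alpha\le1$, the region $\mathcal C$ contains the pair*
$$R_1=\max\Big\{0,\ \log\frac A\tau-\Delta(\alpha)\Big\},\qquad R_2=\frac{\alpha^2A^2}{72\sigma_2^2+6A^2}. \tag{18}$$

*Proof:* In Lemma 5, put $u_t=(A-b_t)/(A+\tau)$. By (4) and (8),
$$\mathsf I_2(B_t)\le\frac{(A+\tau)^2}{8\sigma_2^2}u_t^2,\qquad r_{1,t}\le\log\Big(1+\frac A\tau\Big)+\log(1-u_t).$$
Use $u_t^2\le-\omega\log(1-u_t)$ and average over $t$ to obtain (17).

For (18), let $U=\pm1$ be equiprobable. Given $U$, let $2X/A-1$ have density $(1+\alpha Uw)/2$ for $w\in[-1,1]$. Expanding $(1+z)\log(1+z)$ in a power series gives $h(X|U)=\log A-\Delta(\alpha)$. Also $I(X;Y_1|U)\ge h(X|U)-\log\tau$.

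The input $X$ is uniform on $[0,A]$, and ${\rm Cov}(U,X)=\alpha A/6$. The Pinsker and Cauchy–Schwarz inequalities give
$$I(U;Y_2)\ge\tfrac12\mathbb E\big[\mathbb E[U|Y_2]^2\big]\ge\frac{(\alpha A/6)^2}{2(\sigma_2^2+A^2/12)},$$
which is the stated $R_2$. ∎

## IV. Numerical Results

Table I evaluates Theorem 3 at the value of $R_1$ in (18). Upper bounds and ratios are rounded up, and achievable values of $R_2$ are rounded down.

**Table I.** The weak user's rate at a common value of $R_1$.

| $A/\sigma_1$ | $A/\sigma_2$ | $\alpha$ | $R_1$ | Additive upper bound (17) | Achievable (18) | Ratio |
|---|---|---|---|---|---|---|
| $10^3$ | 1 | 1 | 5.296 | 0.01013 | 0.01282 | 0.79 |
| $10^3$ | 1 | 1/2 | 5.446 | 0.00241 | 0.00320 | 0.76 |
| $10^4$ | 1/2 | 1/2 | 7.749 | 0.000551 | 0.000850 | 0.65 |

If $A/\sigma_1\to\infty$ and $A/\sigma_2\to0$, and then $\alpha\to0$, the ratio tends to $3\omega/2<0.611$. Additivity can therefore cost a weak user more than 38% of its rate. The input in (18) is uniform, which is the limit of the ESDU inputs of [1]. The gain comes from how this input is divided between the users.

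To illustrate Theorem 2, take $A/\sigma_2=5$. Then $X^*$ is ternary with central mass $0.23725$ [18, Table I], so the strong user's loss grows as approximately $0.119\log(1/\delta)$.

## V. Conclusions and Open Questions

In the peak-constrained IM/DD BC with distinct noise variances, additive codes are strictly suboptimal whenever at least two users have positive rates. Changing the spacing, shape or memory of the layers cannot close the gap. For two users and a peak constraint only, the near-far loss is $\log(e/2)$ up to the weak user's on-off keying threshold and is unbounded beyond it.

The proof of Theorem 1 uses compactness and gives no explicit $\eta$. The largest distance between $\mathcal C_{\rm add}$ and $\mathcal C$ over all parameters remains to be found. The case of an average-intensity constraint alone is also left open, since Lemma 2 needs bounded layers.

## Appendix A: Proof of Lemma 1

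The logarithmic bound in (4) is McKellips' capacity bound; see [13]. Let ${\rm mmse}(\rho)=\mathbb E[{\rm Var}[X|\sqrt\rho X+G]]$, with $G$ standard Gaussian. By [11] and [12],
$$I(X;X+Z)=\frac12\int_0^{1/\sigma^2}{\rm mmse}(\rho)\,d\rho,\qquad{\rm mmse}'(\rho)=-\mathbb E\big[{\rm Var}[X|\sqrt\rho X+G]^2\big]. \tag{19}$$
The conditional variance is at most $d^2/4$. Hence ${\rm Var}[X]e^{-d^2\rho/4}\le{\rm mmse}(\rho)\le{\rm Var}[X]$, which completes (a). For nonconstant $X$, mmse is strictly decreasing. Its average over $[0,1/\sigma^2]$ therefore increases strictly with $\sigma$, which is (b).

The bound on $i_X$ follows from the convexity of $D$. Identity (5) follows by averaging
$$i_X(x)=-\mathbb E[\log q_X(x+Z)]-h(Z).$$
Convergence of the input distribution gives pointwise convergence of $q_X$. Moreover, $|\log q_X(y)|\le c(1+y^2)$ with $c$ depending only on $A$ and $\sigma$. Let $\phi$ be the density of $Z$. Dominated convergence with the weight $\max_{x\in[0,A]}\phi(y-x)$ gives uniform convergence of $i_X$. Continuity of $I(X;X+Z)=\mathbb E[i_X(X)]$ follows.

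## Appendix B: Proof of Lemma 2

Continuity follows from (6) and Lemma 1(c).

Suppose that $B$ and $V$ are nonconstant. Let $b_-<b_+$ and $v_-<v_+$ be the extreme points of their supports, and write $q=q_{B+V}$. The Gaussian density satisfies
$$\phi(z+x+y)\phi(z)=\phi(z+x)\phi(z+y)e^{-xy/\sigma^2}.$$
Therefore
$$q(z+b+v)\phi(z)=\mathbb E\Big[\phi(z+b-B)\,\phi(z+v-V)\,e^{-(b-B)(v-V)/\sigma^2}\Big]. \tag{20}$$

Fix $z$, and put $F(b)=\mathbb E[\phi(z+b-B)]$ and $G(v)=\mathbb E[\phi(z+v-V)]$. At $(b_-,v_-)$ and $(b_+,v_+)$, the product $(b-B)(v-V)$ is nonnegative, and it is positive with positive probability. By independence, (20) is strictly less than $F(b)G(v)$ at these two corners. At the other two corners, the signs are reversed and (20) is strictly greater than $F(b)G(v)$. Multiplying gives, for every $z$,
$$q(z+b_-+v_-)\,q(z+b_++v_+)<q(z+b_-+v_+)\,q(z+b_++v_-).$$
Take logarithms and integrate against $\phi(z)$ to obtain
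$$i(b_-+v_-)+i(b_++v_+)>i(b_-+v_+)+i(b_++v_-).$$
The continuous integrand in (6) is thus positive at a point in the support of $(B,V,\tilde B,\tilde V)$. Hence $\Gamma>0$.

For the coupling, define on the product of the supports
$$w(b,v)=i(b+v)-\mathbb E[i(b+V)]-\mathbb E[i(B+v)]+\mathbb E[i(B+V)].$$
Then $|w|\le A^2/\sigma^2$, and $w$ has mean zero in each argument when the other is fixed. The alternating sum in (6) is unchanged if $i(b+v)$ is replaced by $w(b,v)$, and its four terms are then orthogonal. Consequently,
$$\Gamma=\mathbb E[w(B,V)^2]=\mathbb E[w(B,V)\,i(B+V)].$$

Let $(B',V)$ have density $1+\epsilon w$ with respect to the distribution of $(B,V)$. This preserves the marginals and the range constraint. Bounding relative entropy by $\chi^2$-divergence gives $I(B';V)\le\epsilon^2\Gamma$. By data processing, $D(q_{B'+V}\|q)\le\epsilon^2\Gamma$. Finally, $\mathbb E[i(B'+V)]=\mathbb E[i(B+V)]+\epsilon\Gamma$, so (5) gives (7).

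## Appendix C: Proof of Lemma 3

Condition on $U$, and let $P_j=\mathcal N(X_j,\sigma^2)$ and $\bar P=(1-\epsilon)P_0+\epsilon P_1$. The mutual information lies between $\epsilon D(P_1\|\bar P)$ and $\epsilon D(P_1\|P_0)$. By lower semicontinuity of $D$, its ratio to $\epsilon$ tends to
$$D(P_1\|P_0)=\frac{(X_1-X_0)^2}{2\sigma^2}.$$
Averaging over $U$ by bounded convergence proves the claim.

## Appendix D: Proof of Lemma 4

We first note that, for inputs $X=X^*+\xi\in[0,A]$,
$$\big|\mathbb E[\xi|X^*]\big|\le\eta\ \text{ and }\ \mathbb E[\xi^2|X^*]\le\eta\quad\Longrightarrow\quad D(q_X\|q_{X^*})=O(\eta^2). \tag{21}$$
Indeed, Taylor's theorem gives
$$|q_X(y)-q_{X^*}(y)|\le\eta\max_{x\in[0,A]}(|\phi'|+|\phi''|)(y-x).$$
The square of this maximum, divided by $q_{X^*}(y)\ge\min_{x\in[0,A]}\phi(y-x)$, is integrable. The $\chi^2$ bound then gives (21).

Take $X=(1-b/A)X^*$. By (19),
$$I(X;X+Z)=C(A)-\kappa b+o(b). \tag{22}$$
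By (5) and (21), the same quantity equals
$$C(A)-\mathbb E[s(X)]+O(b^2)=C(A)+p\,s'(A)\,b+O(b^2),$$
because $s'$ vanishes at interior mass points. Thus $p\,s'(A)=-\kappa<0$, and symmetry gives the claim at $0$. Equation (22) also gives $\psi(b)\le\kappa b+o(b)$.

For the reverse inequality, let $X_b$ be optimal on $[0,A-b]$. Its mutual information tends to $C(A)$ as $b\downarrow0$. By compactness and uniqueness, $X_b\to X^*$ in distribution. By (5),
$$\psi(b)\ge\mathbb E[s(X_b)]\ge b\;\mathbb P[X_b>A-\eta]\inf_{A-\eta<x<A}\frac{s(x)}{A-x}.$$
Letting $b\downarrow0$ and then $\eta\downarrow0$ gives $\liminf\psi(b)/b\ge\kappa$. Since $\psi$ is nondecreasing, $\kappa_0$ exists.

## Appendix E: Proof of Lemma 5

Take additive codes with vanishing error probability and rates at least $R_k-o(1)$. Put
$$B_t=x_{L,t}(M_L),\qquad V_t=\sum_{k<L}x_{k,t}(M_k).$$
Shift these by opposite constants so that $\min V_t=0$, and let $b_t=\max V_t$. The peak constraint holds for every message tuple, so $B_t\in[0,A-b_t]$. The bound on the mean in (9) is the average constraint.

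The error probabilities depend only on the marginal channels. We may therefore assume that $Z_{k+1}$ equals $Z_k$ plus independent Gaussian noise. Define
$$S_{k,t}=V_t+Z_{k,t},\qquad W_k=(M_k,\dots,M_{L-1}),\qquad T_{k,t}=(W_k,S_k^{t-1},\dots,S_L^{t-1}),$$
with $W_L$ empty. For each $t$, this is a layered scheme.

For $k<L$, Fano's inequality gives
$$\begin{aligned}
nR_k-o(n)&\le I(M_k;Y_k^n|W_{k+1},M_L)=I(M_k;S_k^n|W_{k+1})\\
&=\sum_t\big[h(S_{k,t}|W_{k+1},S_k^{t-1})-h(S_{k,t}|W_k,S_k^{t-1})\big].
\end{aligned}$$
Adding $S_{k+1}^{t-1},\dots,S_L^{t-1}$ to either conditioning changes nothing, since these sequences are $S_k^{t-1}$ plus independent noise. Then dropping $S_k^{t-1}$ from the first conditioning bounds the bracket by
$$h(S_{k,t}|T_{k+1,t})-h(S_{k,t}|T_{k,t})=r_{k,t}.$$

For user $L$,
$$nR_L-o(n)\le I(M_L;Y_L^n)=h(Y_L^n)-h(S_L^n)\le\sum_t\big[h(Y_{L,t})-h(S_{L,t}|T_{L,t})\big]=\sum_tr_{L,t}.$$
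Finally, revealing $V^n$ to receiver $L$ gives
$$I(M_L;Y_L^n)\le I(B^n;B^n+Z_L^n)\le\sum_t\mathsf I_L(B_t),$$
which proves (10).

## Appendix F: Proof of Theorem 2

Fix $\epsilon\in(0,\frac12)$. Implied constants may depend on $A$ and $\epsilon$. In each part, we let $\epsilon\to0$ after the other limits.

*1) Additive converse.* Let $b$ be uniformly chosen from $b_1,\dots,b_n$ in Lemma 5. Up to terms that vanish as $n\to\infty$,
$$\mathbb E[\psi(b)]\le\delta,\qquad R_1\le\mathbb E[\log(1+b/\tau)].$$
Lemma 4 and Jensen's inequality give, for every $\sigma_1<1$,
$$\mathsf R_{\rm add}(\delta)\le\log\Big(1+\frac\delta{\kappa_0\tau}\Big). \tag{23}$$
To sharpen this, choose $\eta>0$ such that $b\le e^\epsilon\psi(b)/\kappa$ for $b\le\eta$. Then
$$\log\Big(1+\frac b\tau\Big)\le\log\Big(1+\frac{\psi(b)}{\kappa\tau}\Big)+\epsilon+\mathbf 1\{b>\eta\}\log\frac\kappa{\kappa_0}.$$
Since $\mathbb P[b>\eta]\le\mathbb E[\psi(b)]/(\kappa_0\eta)$, Jensen's inequality gives
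$$\mathsf R_{\rm add}(\delta)\le\log\Big(1+\frac\delta{\kappa\tau}\Big)+\epsilon+O(\delta).$$
This is the upper bound in (15), because $\delta/\tau\to\infty$.

*2) Additive achievability.* Let $b=(1-\epsilon)\delta/\kappa$. Use i.i.d. layers $V$ uniform on $[0,b]$ and $B=(1-b/A)X^*$, with successive decoding. By (4) and (22), for small $\delta$,
$$I(B;Y_2)\ge\mathsf I_2(B)-\mathsf I_2(V)=C(A)-\kappa b+o(b)\ge C(A)-\delta.$$
Also $\mathsf I_1(V)\ge\log(b/\tau)$. This proves (15).

*3) General achievability.* By (5), every scheme satisfies
$$C(A)-I(U;Y_2)=\mathbb E[s(X)]+D(q_X\|q_{X^*})+I(X;Y_2|U). \tag{24}$$
Put $\theta=\gamma/\delta$ and
$$\ell_1=\ell_N=\log\frac p{\kappa\theta},\qquad\ell_j=\frac12\log\frac{2\pi}{v_j\theta}\quad(1<j<N).$$
Since $\gamma=2p+\frac12\sum_{1<j<N}p_j$, the main term of (16) equals $\sum_jp_j\ell_j+\gamma-\log\tau$.

By truncating and rescaling an exponential variable, choose a bounded $\Xi\ge0$ with mean 1 and $h(\Xi)\ge1-\epsilon$. Similarly, choose a bounded $G$ with mean 0, variance 1 and $h(G)\ge\frac12\log(2\pi e)-\epsilon$. Take both independent of $U=X^*$. With $\theta'=(1+\epsilon)\theta$, set
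$$X=\begin{cases}p\,\Xi/(\kappa\theta'),&U=0,\\ x_j+G/\sqrt{v_j\theta'},&U=x_j,\ 1<j<N,\\ A-p\,\Xi/(\kappa\theta'),&U=A.\end{cases}$$
For small $\delta$, this input lies in $[0,A]$. By Lemma 4, Taylor's theorem, (21) and (4), the right side of (24) is at most
$$\frac{2p}{\theta'}+\sum_{1<j<N}p_j\Big(\frac{v_j-1}{2v_j\theta'}+\frac1{2v_j\theta'}\Big)+o(\delta)=\frac\delta{1+\epsilon}+o(\delta).$$
Hence, for small $\delta$ and every $\sigma_1<1$,
$$\mathsf R(\delta)\ge h(X|U)-\log\tau\ge\sum_jp_j\ell_j+\gamma-\log\tau-2\epsilon. \tag{25}$$

*4) General converse.* Choose a scheme with $I(X;Y_1|U)\ge\mathsf R(\delta)-\epsilon$ for which (24) is at most $(1+\epsilon)\delta$. Each of the three nonnegative terms in (24) is then $O(\delta)$.

Call $\{x\in[0,A]:|x-x_j|<\eta\}$ cell $j$. Choose $\eta>0$, independently of $\delta$, so small that the cells are at least $2\eta$ apart, $e^{-\eta^2}\ge1-\epsilon$, and on cell $j$
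$$s(x)\ge(1-\epsilon)\begin{cases}\frac\kappa p|x-x_j|,&j=1,N,\\[2pt] \frac{v_j-1}2(x-x_j)^2,&1<j<N.\end{cases} \tag{26}$$
Let $Q$ be the index of the cell containing $X$, with $Q=0$ if there is none. Put $\hat p_j=\mathbb P[Q=j]$, and ignore cells of probability zero when conditioning. Outside the cells, $s$ is bounded away from zero, so $\hat p_0=O(\delta)$. We need four estimates.

(i) *The cell is almost determined by $U$.* By (4), $\mathbb E[{\rm Var}[X|U]]=O(\delta)$. Guessing the cell nearest to $\mathbb E[X|U]$ fails only if $Q=0$ or $|X-\mathbb E[X|U]|\ge\eta$. This has probability $O(\delta)$, so $H(Q|U)\to0$ by Fano's inequality.

(ii) *The cell probabilities are close to $p_j$.* Let $m\ge2$ bound the orders of the zeros of $s$, and let $\hat X$ be the zero nearest to $X$. Then $s(X)\ge c|X-\hat X|^m$ for some $c>0$. Hence $\mathbb E|X-\hat X|$, and with it $\|q_X-q_{\hat X}\|_1$, is $O(\delta^{1/m})$. Pinsker's inequality gives $\|q_X-q_{X^*}\|_1=O(\delta^{1/2})$. The finitely many functions $\phi(\cdot-x_j)$ are linearly independent, and $|\hat p_j-\mathbb P[\hat X=x_j]|\le\hat p_0$. Therefore $\hat p_j=p_j+O(\delta^{1/m})$. Since $\ell_j=O(\log\frac1\delta)$,
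$$\sum_{j\ge1}\hat p_j\ell_j=\sum_jp_j\ell_j+o(1).$$

(iii) *The spread within the cells is limited.* Define
$$c_j=\begin{cases}\frac\kappa p\,\mathbb E\big[|X-x_j|\ \big|\ Q=j\big],&j=1,N,\\[2pt] \frac{v_j}2\,\mathbb E\big[{\rm Var}[X|U,Q]\ \big|\ Q=j\big],&1<j<N.\end{cases}$$
Apply (26) and the lower bound in (4) within each cell, noting that a second moment about $x_j$ is at least the variance. Since $Q$ is a function of $X$, we have $I(X;Y_2|U,Q)\le I(X;Y_2|U)$. Thus
$$(1-\epsilon)\sum_{j\ge1}\hat p_jc_j\le\mathbb E[s(X)]+I(X;Y_2|U,Q)\le(1+\epsilon)\delta.$$

(iv) *The spread bounds the entropy.* We claim that
$$h(Y_1|U,Q=j)\le\ell_j+\theta c_j+o(1),\qquad j\ge1.$$
We bound entropy by cross-entropy. For an interior cell, use the Gaussian density with mean $\mathbb E[X|U,Q]$ and variance $1/(v_j\theta)$. This gives $\ell_j+\theta c_j+v_j\theta\sigma_1^2/2$.

For $j=1$, use the density proportional to $e^{-\theta\kappa y/p}$ for $y\ge0$ and to $e^{y/\zeta}$ for $y<0$, where $\zeta=\sqrt{\sigma_1\delta}$. Since $X\ge0$ and $\mathbb E|Z_1|\le\sigma_1$, the cross-entropy is at most
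$$\log\Big(\frac p{\kappa\theta}+\zeta\Big)+\theta c_1+\frac{\theta\kappa\sigma_1}p+\frac{\sigma_1}\zeta.$$
The case $j=N$ is symmetric. The claim follows from $\sigma_1/\delta\to0$.

For the remaining event, $h(Y_1|U,Q=0)\le\frac12\log(2\pi e(A^2+1))$. Combining this with (i)–(iv) gives
$$h(Y_1|U)\le H(Q|U)+h(Y_1|U,Q)\le\sum_jp_j\ell_j+\gamma\,\frac{1+\epsilon}{1-\epsilon}+o(1).$$
Subtracting $\log\tau$ proves the upper bound in (16).

*5) Consequences.* Subtracting (15) from (16) gives the two stated cases. For $\sigma_1=\delta^\beta$ with $\gamma<\beta<1$, the bound (23) tends to zero. The bound (25) equals $(\beta-\gamma)\log\frac1\delta+O(1)$, which tends to infinity.
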